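\documentclass[11pt,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Randomly Monitored Quantum LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Yoshida observed that several quantum codes keep their encoded information when all but an arbitrarily small fraction of their qubits are measured in random bases. We prove that this maximal measurement threshold, $p_m^{th}=1$, holds for every family of LDPC stabilizer codes $[[n,k,d]]_q$ with $k=o(d)$ and $d\ge 2\log_2 n$, provided that the fixed prime-power dimension $q$ exceeds a constant depending only on the sparsity of the checks. The bases may be uniformly random Pauli bases or Haar random. No geometry or symmetry is assumed, and none of the hypotheses on sparsity, $q$, $k$ and $d$ can be dropped. As a consequence, we obtain geometrically local non-stabilizer qubit codes in two dimensions with $p_m^{th}=1$ for every non-adaptive choice of single-qubit bases. By a separate argument, we prove $p_m^{th}=1$ for the square-lattice qubit toric code and the hexagonal color code on a torus under uniformly random Pauli measurements. Finally, for qubit stabilizer and subsystem codes under these measurements, we sharpen the bound $p_m^{th}\ge p_e^{th}$ in terms of the erasure threshold to the optimal $p_m^{th}\ge\frac32p_e^{th}$.
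\end{abstract}

\maketitle

\section{Introduction}

An observer who removes more than half of the qubits of a quantum memory at random will destroy the stored state, since otherwise the state could be cloned. An observer who only measures the qubits is in a weaker position, because the record is classical and the bases may be the wrong ones. How much of a memory can such an observer look at before anything is lost?

Lee and Yoshida~\cite{LY} posed this question for quantum error-correcting codes, as did Botzung \emph{et al.}~\cite{Botzung} for the surface code. Each qubit is measured with probability $p_m$, in a Pauli basis drawn with frequencies $(\alpha_X,\alpha_Y,\alpha_Z)$. The central finding of~\cite{LY} is that many codes have the largest possible threshold, $p_m^{th}=1$. This was derived for particular examples, including the concatenated five-qubit code, Haar random codes, and the toric code measured only in the $Y$ basis. For the toric and color codes under uniformly random measurements, the evidence was heuristic and numerical. The same work conjectured that qudit toric codes on arbitrary lattices preserve their information once the qudit dimension is large. Later studies mapped out phase diagrams for further codes~\cite{Watanabe} and for weak non-Pauli measurements~\cite{Eckstein}, using numerics and statistical mechanics. To our knowledge, no general theorem giving $p_m^{th}=1$ has been available.

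In this paper, we prove such a theorem. It applies to LDPC stabilizer codes with $k=o(d)$ and $d\geq2\log_2n$, on qudits of a sufficiently large constant prime-power dimension. For uniformly random Pauli bases or Haar random bases, and for every $p_m<1$, the loss of information is exponentially small in $d$ (theorem~\ref{thm:main}). This includes the qudit conjecture of~\cite{LY} for all lattices on a torus with bounded vertex degrees, bounded face sizes and $d\ge2\log_2n$.

We also obtain three results for qubits. Concatenation with a non-stabilizer code of constant size gives 2D local codes with $p_m^{th}=1$ for \emph{all} non-adaptive choices of bases, whereas the 2D examples of~\cite{LY} achieve this only for some frequencies (theorem~\ref{thm:concat}). The square-lattice toric code has $p_m^{th}=1$ whenever $\alpha_X=\alpha_Z$, and so does the hexagonal color code on a torus at uniform frequencies (theorem~\ref{thm:sym}). Lastly, we find the optimal form of the inequality between measurement and erasure thresholds given in~\cite{LY} (theorem~\ref{thm:erasure}).

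The closest earlier method is that of McGinley, Ho and Malz~\cite{MHM}, who proved long-range measurement-induced entanglement in shallow 2D random circuits. Building on~\cite{CW,CGB}, they split each local measurement into two parts, group the resulting terms by domain walls, and bound each group by the entanglement across its wall. Our lemma~\ref{lem:local} is a stabilizer version of that step. Their domain walls are counted as planar self-avoiding walks, which have no counterpart in a general LDPC code. The main new ingredient here is a cleaning lemma which controls the walls by means of a minimum-weight logical operator. It adapts the half-weight cluster argument used for minimum-weight decoding~\cite{KP,Gottesman}.

Section~\ref{sec:setup} sets up the problem, and section~\ref{sec:ldpc} proves the main theorem. Sections~\ref{sec:concat} and~\ref{sec:top} treat concatenated and topological qubit codes. Section~\ref{sec:erasure} compares measurement with erasure, and section~\ref{sec:outlook} lists open problems.

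\section{Basic facts about monitored codes}\label{sec:setup}

\textbf{Stabilizer codes:}
Let $q$ be a prime power. Pauli operators $W(v)$ on $n$ qudits are labeled by $v\in(\F_q^2)^n$. They obey $W(u)W(v)=\chi(\omega(u,v))W(v)W(u)$, where $\omega$ is the symplectic form and $\chi$ is a non-trivial additive character of $\F_q$. We write $v|_T$ for the vector that equals $v$ on the set $T$ and vanishes elsewhere.

An $[[n,k,d]]_q$ stabilizer code is a joint eigenspace of the operators $W(s)$, $s\in\cS$, where $\cS$ is an $\F_q$-linear isotropic subspace of dimension $n-k$, and $k\ge1$. Put $\cL=\cS^\perp$. The distance $d$ is the least weight in $\cL\setminus\cS$, and the $q^{2k}$ cosets $\lambda\in\cL/\cS$ are the \emph{logical classes}. The code is \emph{$\Delta$-LDPC} if $\cS$ is spanned by checks of weight at most $\Delta$, with each qudit in at most $\Delta$ checks.

\textbf{Local measurements:}
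We consider single-qudit measurements with one Kraus operator per outcome $y$. A random choice of basis counts as part of $y$. The POVM can be written as $q\,\phi_y\,\mu(dy)$, with density matrices $\phi_y$ and a probability measure $\mu$. We call it \emph{$\kappa$-isotropic} if
\begin{align}
\E_\mu|\Tr(\phi_yA)|^2\le\frac{\kappa}{q^2}\|A\|_2^2\qquad\text{for all traceless }A. \label{eq:iso}
\end{align}
For a Haar random basis the left side equals $\|A\|_2^2/(q(q+1))$. The $q+1$ Pauli bases satisfy $\sum_{a,j}|\langle j_a|A|j_a\rangle|^2=\|A\|_2^2$, so drawing them with frequencies $\alpha_a$ gives $\kappa=q\max_a\alpha_a$. In particular, Haar random and uniformly random Pauli measurements are $1$-isotropic.

\textbf{Leakage:}
Entangle the code space maximally with a reference $R$, and measure all qudits outside a set $U$. Let $\rho_R(y)$ be the state of $R$ given the record $y$, and define
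\begin{align}
\delta(U)=\E_{\text{Born}}\big\|\rho_R(y)-I/q^k\big\|_1 .
\end{align}
Given $y$, the joint state of the system and $R$ is pure. By Uhlmann's theorem, a recovery that depends on $y$ therefore achieves average entanglement fidelity at least $1-\delta(U)$. By convexity, $\delta$ does not decrease when further qudits are measured.

When each qudit is measured independently with probability $p_m$, we write $\bar\delta=\E\,\delta(U)$. The threshold $p_m^{th}$ of a code family is the supremum of those $p_m$ for which $\bar\delta\to0$.

For Pauli measurements, we say that a class is \emph{measured} if it contains a product of the measured operators. Information is destroyed exactly when a non-zero class is measured~\cite[Theorem 2]{LY}. In that case $\rho_R(y)$ has rank at most $q^{k-1}$, and otherwise it is maximally mixed. Hence $P_{\text{destroy}}\le\bar\delta\le2P_{\text{destroy}}$, and our threshold agrees with that of~\cite{LY}.

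\section{Randomly monitored LDPC codes}\label{sec:ldpc}

\subsection{Measurement threshold}

For $\Delta\ge2$ and $\kappa>0$, set
\begin{align}
z=\Delta^2,\qquad \theta=(1+\sqrt\kappa)^{z^2/2}\,q^{-1/(8z^4)},\qquad \beta=ez\theta .
\end{align}
Let $q_0(\Delta,\kappa)$ be the real value of $q$ at which $\beta=\frac12$.

\begin{theorem}\label{thm:main}
Let $q\ge q_0(\Delta,\kappa)$ be a prime power. Consider a $\Delta$-LDPC $[[n,k,d]]_q$ stabilizer code with $d>\Delta$, and $\kappa$-isotropic measurements which may differ from qudit to qudit. For each class $\lambda\ne0$, let $\Gamma_\lambda$ be the support of a minimum-weight element of $\lambda$. Then every set $U$ of unmeasured qudits satisfies
\begin{align}
\delta(U)\le4\sum_{\lambda\ne0}\big(n\beta^d+\beta^{|U\cap\Gamma_\lambda|}\big). \label{eq:fixed}
\end{align}
Consequently,
\begin{align}
\bar\delta\le4q^{2k}\big(n2^{-d}+e^{-(1-p_m)d/2}\big). \label{eq:main}
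\end{align}
In particular, for fixed $\Delta,\kappa,q$, every family of such codes with $k=o(d)$ and $d\ge2\log_2n$ has $p_m^{th}=1$.
\end{theorem}

Eq.~\eqref{eq:fixed} says more than the value of the threshold. Leaving $t\le d$ qudits unmeasured in each $\Gamma_\lambda$ gives $\delta(U)\le4q^{2k}(n2^{-d}+2^{-t})$. So if $k$ is bounded in such a family, a constant number of well-placed qudits receives the encoded state to any fixed accuracy.

The theorem also covers weak measurements in which $\phi_y$ is replaced by $\gamma\phi_y+(1-\gamma)I/q$ on every qudit. Their record can be simulated by measuring with probability $\gamma$ and otherwise reporting a fresh sample from $\mu$. Thus Eq.~\eqref{eq:main} holds for them with $p_m=\gamma$.

\textbf{Role of the hypotheses:}
The following examples use uniformly random Pauli measurements and work for arbitrarily large fixed $q$.
\begin{enumerate}
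\item \emph{Sparse checks.} The qudit Shor code $[[m^2,1,m]]_q$ has $p_m^{th}=0$, because one $Z$ measurement in each block reveals a logical operator.
\item \emph{Large $q$ relative to $\Delta$.} Following the percolation counterexample of~\cite{LY}, replace each edge of the square-lattice toric code by $q+1$ parallel edges. Each bundle contains a $Z$-measured edge with probability at least $1-e^{-p_m}$, so $p_m^{th}\le\ln2$.
\item \emph{Distance.} The toric code on a $d\times(4q+4)^d$ torus has $d=\Theta(\log n)$. It has $(4q+4)^d$ disjoint logical $Z$ loops of length $d$, so $p_m^{th}\le\frac14$. Only the constant in $d\ge2\log_2n$ can be improved.
\item \emph{Few logical qudits.} Good LDPC codes~\cite{PK}, stacked as in section~\ref{sec:concat}, have $k=\Theta(d)=\Theta(n)$. At least $k$ qudits must stay unmeasured, so $p_m^{th}<1$.
\end{enumerate}

We now prove theorem~\ref{thm:main}.

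\subsection{Expansion in supports}

Fix $U$. For a class $\lambda$, choose $\ell\in\lambda$ of minimum weight and put $\Gamma=\supp\ell$. With $\Pi$ the code projector, let
\begin{align}
\rho_\lambda=q^{-k}\,\Pi\,W(\ell)=q^{-n}\sum_{v\in\lambda}c(v)W(v),\qquad |c(v)|=1 .
\end{align}
For a function $f$ on sets of qudits, define
\begin{align}
\cZ_\lambda[f]=\sum_{v\in\lambda:\ v|_U=0}f(\supp v)\,c(v)\prod_{i\notin U}\Tr\big(\phi_{y_i}W(v_i)\big),\qquad \|f\|_\lambda=\E_\mu\big|\cZ_\lambda[f]\big| .
\end{align}
Here the $y_i$ are drawn independently from the measures $\mu$, and $\|\cdot\|_\lambda$ is a seminorm.

The function $\cZ_0[1]$ is the density of the Born distribution with respect to this product measure. The functions $\cZ_\lambda[1]$ are the expectation values of the $q^{2k}$ Pauli operators of $R$ in the unnormalized state $\cZ_0[1]\rho_R(y)$. Expanding that state in Pauli operators gives
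\begin{align}
\delta(U)\le\sum_{\lambda\ne0}\|1\|_\lambda . \label{eq:classes}
\end{align}
From now on, fix $\lambda\ne0$. We first show that prescribing the support locally has a cost whenever it splits pairs of checks into non-commuting pieces.

\begin{lemma}\label{lem:local}
Let $D\subseteq B$ be sets of qudits. Suppose that $B$ contains the supports of $r$ pairs of checks $(g_j,h_j)$, that different pairs have disjoint supports, and that $\omega(g_j|_D,h_j|_D)\ne0$ for all $j$. Then $f(T)=\mathbf 1[T\cap B=D]$ satisfies
\begin{align}
\|f\|_\lambda\le\kappa^{|D|/2}q^{-r/2}.
\end{align}
\end{lemma}

\begin{proof}
If $D$ meets $U$, then $\cZ_\lambda[f]=0$. Otherwise let $O$ be the complement of $B\cup U$, write $\phi_O=\bigotimes_{i\in O}\phi_{y_i}$, and define an operator on $D$ by
\begin{align}
\tau=q^{|O|}\Tr_{D^c}(\rho_\lambda\phi_O).
\end{align}
Since $W(\ell)$ is unitary on the code space, $\rho_\lambda$ is an average of pure states multiplied by phases. The triangle inequality then gives $\E_{y_O}\|\tau\|_1\le1$.

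Let $\mathcal Q$ be the orthogonal projection onto the span of the Pauli operators that act non-trivially on every qudit of $D$. Then $\cZ_\lambda[f]=q^{|D|}\Tr(\phi_D\,\mathcal Q\tau)$. By Eq.~\eqref{eq:iso}, the map from $\tau$ to this function of $y_D$ is a tensor product of $|D|$ maps, each of norm at most $\sqrt\kappa$ from the Hilbert--Schmidt space to $L^2(\mu)$. Hence
\begin{align}
\E_{y_D}\big|\cZ_\lambda[f]\big|\le\kappa^{|D|/2}\|\tau\|_2 .
\end{align}

If $g$ is a check supported in $B$ and $a\in\F_q$, then $W(ag)$ commutes with both $\rho_\lambda$ and $\phi_O$. Taking the partial trace shows that $W(ag|_D)$ commutes with $\tau$. The vectors $g_j|_D,h_j|_D$ span a non-degenerate symplectic space of dimension $2r$, whose Pauli operators generate the algebra of $q^r\times q^r$ matrices. Therefore $\tau=(I/q^r)\otimes\tau'$ in a suitable factorization, and
\begin{align}
\|\tau\|_2=q^{-r/2}\|\tau'\|_2\le q^{-r/2}\|\tau'\|_1=q^{-r/2}\|\tau\|_1 .
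\end{align}
Averaging over $y_O$ completes the proof.
\end{proof}

The case $B=\emptyset$ gives $\|1\|_\lambda\le1$.

\subsection{Cleaning lemma for domain walls}

A set $T$ \emph{cuts} a check if the support of the check meets both $T$ and $T^c$. If $T$ cuts $g$ and $g|_T\in\cS$, we may replace $g$ by the two checks $g|_T$ and $g|_{T^c}$. This preserves $\cS$ and the $\Delta$-LDPC property. After finitely many steps no such replacement is possible, and we use the resulting checks. Whenever $T$ cuts $g$, we now have $g|_T\notin\cS$, and hence $g|_T\notin\cL$ because $d>\Delta$. Thus
\begin{align}
T\text{ cuts }g\quad\Longrightarrow\quad\omega(g|_T,h|_T)\ne0\ \text{ for some check }h. \label{eq:cut}
\end{align}

Call two qudits adjacent if they share a check. Distances and connected components refer to this graph. The set $B_j(C)$ of qudits within distance $j$ of $C$ has size at most $z^j|C|$. Let $\partial T$ be the union of the supports of the checks cut by $T$, and define
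\begin{align}
G(T)=\partial T\cup(\Gamma\setminus T).
\end{align}
A set $C$ is \emph{dense} for $T$ if $|C\cap\partial T|\ge|C|/2$. A component is \emph{large} if it has at least $d$ qudits.

\begin{lemma}\label{lem:clean}
Let $T=\supp v$ with $v\in\lambda$. If $G(T)$ has no large dense component, then all of its components are dense.
\end{lemma}

Intuitively, a representative of $\lambda$ can leave the shortest representative only by creating a comparable amount of domain wall next to the part that it avoids.

\begin{proof}
Write $\ell-v=\sum_ga_gg$ as a combination of checks, and let $s\in\cS$ be the part of this sum over the checks disjoint from $T$. Then $s$ vanishes on $T$. If $i\notin T\cup\partial T$, every check containing $i$ is disjoint from $T$, so $s_i=\ell_i-v_i=\ell_i$. It follows that $s$ is supported in $G(T)$, and that $s=\ell$ on $G(T)\setminus\partial T$.

A check meets at most one component of $G(T)$. Hence $s|_C\in\cL$ for each component $C$, and $s|_C\in\cS$ if $|C|<d$. Subtracting these pieces from $s$ shows that $s|_C\in\cS$ also when $C$ is the union of all large components.

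In either case $\ell-s|_C$ belongs to $\lambda$. It agrees with $\ell$ outside $C$ and vanishes on $C\setminus\partial T$. Since $\ell$ has minimum weight and $C\setminus\partial T\subseteq\Gamma$,
\begin{align}
|C\cap\partial T|\ge|C\cap\Gamma|\ge|C\setminus\partial T| .
\end{align}
So every component that is not large is dense. The union of the large components is dense as well, so if there are any, at least one of them is dense.
\end{proof}

\subsection{Sum over clusters}

For a set $C$, let $f_C(T)=1$ if every component of $C$ is a dense component of $G(T)$, and $f_C(T)=0$ otherwise. Note that $f_\emptyset=1$. If each component of $C$ is either equal to, or at distance at least two from, each component of $C'$, then $f_Cf_{C'}=f_{C\cup C'}$. Otherwise $f_Cf_{C'}=0$.

\begin{lemma}\label{lem:weight}
For every set $C$, we have $\|f_C\|_\lambda\le\theta^{2|C|}$.
\end{lemma}

\begin{proof}
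Put $B=B_2(C)$. The set $T\cap B$ determines $\partial T$ and $G(T)$ on $B_1(C)$, and so it determines $f_C(T)$. Thus
\begin{align}
f_C(T)=\sum_{D\subseteq B:\ f_C(D)=1}\mathbf 1[T\cap B=D].
\end{align}
For each $D$ in this sum, $|C\cap\partial D|\ge|C|/2$. Choose greedily $r\ge|C|/(2z^4)$ qudits of $C\cap\partial D$ at mutual distances greater than $4$. Each chosen qudit $i$ lies in a check $g$ cut by $D$, and Eq.~\eqref{eq:cut} supplies a partner $h$. Both are supported in $B_2(i)$, and these balls are disjoint. Lemma~\ref{lem:local} gives
\begin{align}
\|f_C\|_\lambda\le q^{-|C|/(4z^4)}\sum_{D\subseteq B}\kappa^{|D|/2}=q^{-|C|/(4z^4)}(1+\sqrt\kappa)^{|B|}\le\theta^{2|C|}.
\end{align}
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Put $J=U\cap\Gamma$. Let $\mathcal C_0$ consist of the sets that contain $J$ and all of whose components meet $J$. Let $\mathcal C_1$ consist of the sets all of whose components are large, including the empty set. With $\#C$ the number of components of $C$, define
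\begin{align}
F_0=\sum_{C\in\mathcal C_0}f_C,\qquad F_1=\sum_{C\in\mathcal C_1}(-1)^{\#C}f_C .
\end{align}
Let $T=\supp v$ with $v\in\lambda$ and $v|_U=0$, so that $J\subseteq G(T)$. Then $F_0(T)$ is the indicator that all components of $G(T)$ meeting $J$ are dense. By inclusion--exclusion, $F_1(T)$ is the indicator that $G(T)$ has no large dense component. Lemma~\ref{lem:clean} shows that $F_1(T)=1$ implies $F_0(T)=1$. Hence
\begin{align}
1=(1-F_1)+F_0F_1
\end{align}
on every support that contributes to $\cZ_\lambda$. We apply lemma~\ref{lem:weight}, using $\theta<1$ and $2|C\cup C'|\ge|C|+|C'|$, and obtain
\begin{align}
\|1\|_\lambda\le(\Sigma_1-1)+\Sigma_0\Sigma_1,\qquad\Sigma_j=\sum_{C\in\mathcal C_j}\theta^{|C|}. \label{eq:sums}
\end{align}

A set $C\in\mathcal C_0$ of size $m$ can be found by starting from $J$ and asking, in a fixed order, whether each new neighbor of an accepted qudit lies in $C$. There are at most $zm$ questions and exactly $m-|J|$ positive answers. The number of such sets is therefore at most $\binom{zm}{m-|J|}\le(ez)^m$. The same bound applies to connected sets of size $m$ containing a given qudit. Since $\beta\le\frac12$,
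\begin{align}
\Sigma_0\le\sum_{m\ge|J|}\beta^m\le2\beta^{|J|},\qquad\Sigma_1\le\exp\Big(n\sum_{m\ge d}\beta^m\Big)\le\exp(2n\beta^d).
\end{align}
If $n\beta^d\le\frac14$, Eq.~\eqref{eq:sums} gives $\|1\|_\lambda\le4n\beta^d+4\beta^{|J|}$. Otherwise this bound follows from $\|1\|_\lambda\le1$. Together with Eq.~\eqref{eq:classes}, this proves Eq.~\eqref{eq:fixed}.

Finally, $|\Gamma_\lambda|\ge d$ implies $\E\,\beta^{|U\cap\Gamma_\lambda|}\le(1-\frac{1-p_m}{2})^d$, which gives Eq.~\eqref{eq:main}. If $k=o(d)$ and $n\le2^{d/2}$, its right side is exponentially small in $d$ for each $p_m<1$.
\end{proof}

\section{Randomly monitored concatenated codes}\label{sec:concat}

Because theorem~\ref{thm:main} allows general POVMs, it also applies to qubits. The idea is to encode each qudit in a block of qubits on which every product measurement acts isotropically. A Haar random encoding of constant size has this property, for the same reason that projected ensembles of random states form designs~\cite{Cotler}.

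\begin{lemma}\label{lem:inner}
For every $q$ there are an integer $b$ and an isometry $V:\mathbb C^q\to(\mathbb C^2)^{\otimes b}$ such that the POVM $\{V^\dagger|y\rangle\langle y|V\}$ is $4$-isotropic for every tensor product $\{|y\rangle\}$ of single-qubit orthonormal bases.
\end{lemma}

We defer the proof to appendix~\ref{app:inner}. Given $\Delta$, fix $m$ with $q=2^m\ge q_0(\Delta,4)$, and take $b$ and $V$ from the lemma.

\begin{theorem}\label{thm:concat}
Take $m$ copies of a $\Delta$-LDPC qubit stabilizer code $[[n,k,d]]$ with $d>\Delta$, and encode the $m$ copies of each physical qubit by $V$. Measure each of the resulting $bn$ qubits independently with probability $p_m$. The bases are arbitrary and may depend on the set of measured qubits, but not on the outcomes. Then
\begin{align}
\bar\delta\le4^{mk+1}\big(n2^{-d}+e^{-(1-p_m)^bd/2}\big).
\end{align}
In particular, if $k=o(d)$ and $d\ge2\log_2n$, then $p_m^{th}=1$ for every such choice of bases.
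\end{theorem}

\begin{proof}
The field $\F_{2^m}$ has a basis $\gamma_1,\dots,\gamma_m$ over $\F_2$ that is orthonormal for the trace form~\cite{SL}. Identifying $m$ qubit Pauli labels $v_1,\dots,v_m$ with $\sum_j\gamma_jv_j$ preserves commutation phases. The stabilizer space of the $m$ copies becomes the $\F_q$-span of the original checks, so the copies form a $\Delta$-LDPC $[[n,k,d]]_q$ code.

Fix the measured qubits and their bases. Let $U$ be the set of blocks in which no qubit is measured. In all other blocks, measure the remaining qubits too, which cannot decrease $\delta$. Each qudit outside $U$ now undergoes a $4$-isotropic POVM. Since $\delta$ depends only on the POVMs, Eq.~\eqref{eq:fixed} applies, and its right side does not involve the bases. Each block belongs to $U$ independently with probability $(1-p_m)^b$. Averaging as before proves the bound.
\end{proof}

The concatenated code has distance at least $d$. It is in general not a stabilizer code, but it is defined by commuting projectors on at most $b\Delta$ qubits each. Starting from the $L\times L$ toric code, we obtain geometrically local 2D codes on $O(L^2)$ qubits, of distance at least $L$, with $p_m^{th}=1$ for all $(\alpha_X,\alpha_Y,\alpha_Z)$ and for all non-Pauli bases.

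\section{Randomly monitored topological codes}\label{sec:top}

Next we consider the qubit toric and color codes themselves, under Pauli measurements with fixed frequencies. Symmetry now takes the place of a large local dimension.

\begin{theorem}\label{thm:sym}
The following families of qubit stabilizer codes have $p_m^{th}=1$.
\begin{enumerate}
\item[i)] Any family with bounded $k$ that is invariant under groups of qubit permutations whose smallest orbit size tends to infinity, provided that for some fixed $\eta>0$ each non-zero class is measured with probability at most $1-\eta$ at $p_m=1$.
\item[ii)] The color code on a torus of $L\times L$ hexagons with $3\,|\,L$, for $\alpha_X=\alpha_Y=\alpha_Z$.
\item[iii)] The toric code on the $L\times L$ square lattice, for all frequencies with $\alpha_X=\alpha_Z$.
\end{enumerate}
\end{theorem}

Lee and Yoshida suggested that $p_m^{th}=1$ is tied to uncertainty about which logical operator is measured at $p_m=1$. Statement i) proves one direction of this for symmetric codes, with uncertainty required of each class.

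\subsection{Sharp thresholds}

We use the argument of Friedgut and Kalai~\cite{FK}, which was applied to classical erasure decoding in~\cite{Kudekar}. A configuration specifies for each qubit either a basis or that it is unmeasured. An event is \emph{increasing} if it persists when an unmeasured qubit is measured in any basis. Write $P_p$ for probabilities at $p_m=p$.

\begin{lemma}\label{lem:sharp}
Consider a sequence of increasing events $\mathcal E$, invariant under permutation groups whose orbits all have size at least $M\to\infty$. If $\limsup P_{p'}(\mathcal E)<1$ for some $p'\le1$, then $P_p(\mathcal E)\to0$ for every $p<p'$.
\end{lemma}

\begin{proof}
Discard bases of frequency zero, and let $\alpha_*$ be the least remaining frequency. Put $P=P_p(\mathcal E)$, and let $I_i$ be the probability that the states of the qubits other than $i$ do not decide $\mathcal E$. Differentiating the product measure gives $dP/dp\ge\alpha_*\sum_iI_i$.

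For any event with $0<P<1$ in a finite power of a probability space, the influence inequality~\cite{BKKKL}, in the form of~\cite[Theorem 2.3]{GJN}, states that
\begin{align}
\sum_iI_i\ge cP(1-P)\log\big(1/\max_iI_i\big)
\end{align}
with a universal $c>0$. Symmetry gives $\sum_iI_i\ge M\max_iI_i$. Use the first bound if $\max_iI_i\le M^{-1/2}$ and the second otherwise. In both cases $\frac{d}{dp}\log\frac P{1-P}\ge c'\alpha_*\log M$. Integrating from $p$ to $p'$ proves the claim.
\end{proof}

\emph{Proof of }i).
The event that $\lambda$ is measured is increasing, and it is invariant under the subgroup fixing $\lambda$. This subgroup has index at most $4^k$, so its orbit sizes also tend to infinity. Apply lemma~\ref{lem:sharp} with $p'=1$ and sum over the non-zero classes. \qed

\subsection{2D color code}

\emph{Proof of }ii).
A string operator is specified by a homology class, a color and a Pauli type~\cite{Bombin}. This identifies $\cL/\cS$ with $\F_2^2\otimes\F_2^2\otimes\F_2^2$.

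Transversal Clifford gates realize $GL_2(\F_2)$ on the Pauli factor alone. Translations and the rotation by $\pi$ about the center of a hexagon realize $GL_2(\F_2)$ on the color factor alone. The rotation by $2\pi/3$ and a reflection, combined with the preceding maps to restore the colors, realize $GL_2(\F_2)$ on the homology factor alone. All of these preserve $\cS$ and the distribution of the measurements.

Since $GL_2(\F_2)$ spans the $2\times2$ matrices, the orbit of any $\lambda\ne0$ spans $\cL/\cS$. It therefore contains a class that anticommutes with $\lambda$. The two classes are measured with equal probability and never together. So i) applies with $\eta=\frac12$. \qed

\subsection{2D toric code}

Label a class of the toric code by $(a,b)$, where $a,b\in\F_2^2$ are the homology classes of its $Z$ and $X$ parts. The argument above does not apply, since the \emph{fermionic} classes $(a,a)$ commute with one another and are permuted by the symmetries. We exclude them separately in appendix~\ref{app:fermion}.

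\begin{lemma}\label{lem:fermion}
Let $\mathcal F$ be the event that some class $(a,a)\ne0$ of the $L\times L$ toric code is measured. For all frequencies and all $p<1$, we have $P_p(\mathcal F)\to0$.
\end{lemma}

\emph{Proof of }iii).
A shift by $(\frac12,\frac12)$ followed by Hadamard gates preserves the code and exchanges $(a,b)$ with $(b,a)$. When $\alpha_X=\alpha_Z$, these two classes are measured with equal probability. If $a\ne b$ and both are measured, then so is $(a+b,a+b)\ne0$. Hence $(a,b)$ is measured with probability at most $\frac12(1+P_p(\mathcal F))$, which tends to $\frac12$ for every $p<1$. Translations fix each class, so lemma~\ref{lem:sharp} shows that this probability tends to zero for every $p<1$. Lemma~\ref{lem:fermion} covers the remaining classes. \qed

\section{Measurement threshold and erasure threshold}\label{sec:erasure}

Theorem 4 of~\cite{LY} states that $p_m^{th}\ge p_e^{th}$. Let $\alpha_{\min}=\min(\alpha_X,\alpha_Y,\alpha_Z)$, and let $P_{\text{erase}}(p_e)$ be the probability that independent erasures at rate $p_e$ are not correctable.

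\begin{theorem}\label{thm:erasure}
Every qubit stabilizer or subsystem code satisfies $P_{\rm destroy}\le2P_{\rm erase}\big((1-\alpha_{\min})p_m\big)$ under random Pauli measurements. Hence
\begin{align}
p_m^{th}\ge\frac{p_e^{th}}{1-\alpha_{\min}} .
\end{align}
For all frequencies and every value of $p_e^{th}\in(0,\frac12]$, some family of stabilizer codes attains equality.
\end{theorem}

\begin{proof}
Let $\mathcal G\subseteq\cL$ be the gauge space, with $\mathcal G=\cS$ for a stabilizer code. Let $\mathcal M=\bigoplus_i\mathcal M_i$, where $\mathcal M_i\subseteq\F_2^2$ is zero, the measured line, or the whole plane, according as qubit $i$ is untouched, measured, or erased. For measurements alone~\cite[Theorem 3]{LY}, and for erasures alone, information is lost exactly when
\begin{align}
\Lambda=\dim(\cL\cap\mathcal M)-\dim(\mathcal G\cap\mathcal M)>0 .
\end{align}
Put $\psi=1-2^{-\Lambda}$ and $p_e=(1-\alpha_{\min})p_m\ge\frac23p_m$. We replace random measurement by random erasure one qubit at a time.

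Fix $\mathcal M_j$ for $j\ne i$. Let $A\supseteq A'$ be the projections onto qubit $i$ of $\cL\cap\mathcal M$ and $\mathcal G\cap\mathcal M$, taken with $\mathcal M_i=\F_2^2$. For any $\mathcal M_i$,
\begin{align}
\Lambda=\Lambda_0+\dim(A\cap\mathcal M_i)-\dim(A'\cap\mathcal M_i),
\end{align}
where $\Lambda_0$ is the value at $\mathcal M_i=0$. Compare the mean increases of $\psi$ in units of $2^{-\Lambda_0}$. If $A=A'$, both vanish. If $\dim A-\dim A'=1$, erasure gives $p_e/2$. At least one basis then leaves $\Lambda$ unchanged, so measurement gives at most $(1-\alpha_{\min})p_m/2=p_e/2$. If $\dim A-\dim A'=2$, erasure gives $3p_e/4$ and measurement gives $p_m/2\le3p_e/4$. No replacement decreases $\E\psi$, and therefore $\frac12P_{\text{destroy}}\le P_{\text{erase}}(p_e)$.

For equality, relabel the bases so that $\alpha_Z=\alpha_{\min}$, and fix $t\in(0,\frac12]$. Take the Shor code with $\lceil t^{-m}\rceil$ blocks of even size $m\to\infty$ and $ZZ$ checks inside the blocks. An erasure is uncorrectable exactly when it covers a block or meets every block, which gives $p_e^{th}=t$. A logical operator is measured if some block is measured entirely in $X$ and $Y$, with an even number of $Y$'s. For a given block this has probability at least $\frac12((1-\alpha_{\min})p_m)^m$. Thus $p_m^{th}\le t/(1-\alpha_{\min})$.
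\end{proof}

\section{Outlook}\label{sec:outlook}

We have shown that, for large qudits under isotropic measurements, the maximal threshold of a stabilizer code follows from sparse checks and a distance that is large compared with $k$ and $\log n$. Several questions remain.

\textbf{Local dimension:}
For fixed $\kappa$, our proof gives $q_0=\exp(O(\Delta^{12}))$, which we have not optimized and which is far from practical. The second example in section~\ref{sec:ldpc} requires only linear growth in $\Delta$. We do not know whether polynomial growth suffices.

\textbf{Qubit phase diagrams:}
Theorem~\ref{thm:sym} covers a line of frequencies for the toric code and one point for the color code. Numerics indicate open regions with $p_m^{th}=1$~\cite{LY,Watanabe}. We have not proved that such regions exist for these two codes.

\textbf{Adaptive measurements:}
Lemma~\ref{lem:local} uses the fact that each POVM is chosen independently of the other outcomes. It would be interesting to know whether a 2D local code can satisfy theorem~\ref{thm:concat} against an observer who adapts the bases to the record.

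\appendix

\section{Proof of lemma~\ref{lem:inner}}\label{app:inner}

For an isometry $V$ and the computational basis $\{|y\rangle\}$, put $u_y=V^\dagger|y\rangle$ and
\begin{align}
\Phi(V,A)=\Big(\sum_{y:\,u_y\ne0}\frac{|\langle u_y|A|u_y\rangle|^2}{\|u_y\|^2}\Big)^{1/2}.
\end{align}
The induced POVM has $\mu(y)=\|u_y\|^2/q$, so the left side of Eq.~\eqref{eq:iso} is $\Phi^2/q$. We need $\Phi(QV,A)\le2/\sqrt q$ for all $Q\in U(2)^{\otimes b}$ and all traceless $A$ with $\|A\|_2=1$.

Let $V$ consist of $q$ columns of a Haar random unitary. The direction of each $u_y$ is uniform and independent of its length, and $\sum_y\|u_y\|^2=q$. Hence $\E\Phi^2=1/(q+1)$.

The function $u\mapsto\langle u|A|u\rangle/\|u\|$ is $3$-Lipschitz, so $\Phi$ is $3$-Lipschitz in $V$ in the Hilbert--Schmidt norm. On $U(N)$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $2e^{-cNt^2}$, for a universal $c>0$~\cite{Meckes}. Since $QV$ is distributed as $V$, for fixed $Q$ and $A$ we obtain
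\begin{align}
\Pr\Big[\Phi(QV,A)>\frac{3}{2\sqrt q}\Big]\le2e^{-c'2^b/q}.
\end{align}

Take $\epsilon$-nets, with $\epsilon=1/(8bq)$, of $U(2)$ in the operator norm and of the unit sphere of traceless matrices. This gives at most $(c''bq)^{4b+2q^2}$ pairs $(Q,A)$. Moving $Q$ to the net changes $\Phi$ by at most $3\sqrt q\,b\epsilon$, and moving $A$ changes it by at most $\sqrt q\,\epsilon$. The total change is at most $1/(2\sqrt q)$. For large $b$, a union bound over the net shows that a suitable $V$ exists. \qed

\section{Proof of lemma~\ref{lem:fermion}}\label{app:fermion}

\textbf{Loop description:}
We use the loop model of Negari, Sahu and Hsieh~\cite{Negari} and derive the facts that we need. The \emph{medial graph} has a vertex at each qubit and an edge for each corner of a plaquette. Each of the four half-edges at a qubit is specified by an endpoint and a side of the corresponding lattice edge. They can be paired in three ways. Label the pairing by common endpoints $X$, the pairing by common sides $Z$, and the remaining pairing $Y$.

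An even subgraph $\zeta$ of the medial graph defines a Pauli label $\pi(\zeta)$. At a vertex of degree $0$ or $4$ it is the identity, and at a vertex of degree $2$ it is the label of that pair of half-edges. The map $\pi$ is linear, and it sends the boundaries of the medial faces to the star and plaquette checks. Sliding each medial edge onto its lattice vertex shows that the $Z$ part of $\pi(\zeta)$ is a cycle homologous to $\zeta$. Sliding it onto the center of its plaquette shows the same for the $X$ part. Hence the class $(a,a)$ consists exactly of the $\pi(\zeta)$ with $\zeta$ in the homology class $a$.

Form the \emph{split graph} by splitting each measured vertex into two, according to the pairing of its basis. Then $\pi(\zeta)$ is a product of measured operators exactly when $\zeta$ is a union of components of the split graph. So $\mathcal F$ occurs exactly when some component has non-zero homology modulo $2$.

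Draw a basis for every qubit before deciding which qubits are measured. Splitting all vertices partitions the edges into loops. Call a loop or closed trail \emph{winding} if its integer homology class is non-zero, and let $N$ be the number of winding loops. For any set of measured qubits, the components of the split graph are unions of loops. The whole edge set has zero homology modulo $2$, since it is the sum of the boundaries of the medial faces around lattice vertices. Therefore $\mathcal F$ fails whenever all winding loops lie in one component.

\textbf{Joining the loops:}
Fix $0<p<1$, and put $p'=(1+p)/2$ and $\epsilon=1-p/p'$. In a first round, declare each qubit unmeasured with probability $1-p'$. In a second round, do so independently with probability $\epsilon$. The result has distribution $P_p$.

Let $m$ be the largest integer with $\Pr[N\ge m]\ge\frac12$, so that also $\Pr[N\le m]\ge\frac12$. If $m=0$, then $P_p(\mathcal F)\le\frac12$. Otherwise put $r=\lceil m/2\rceil$. Call a winding trail \emph{flat} or \emph{steep} according as the direction of its homology class, modulo $\pi$, lies in $[0,\frac\pi2)$ or $[\frac\pi2,\pi)$.

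Let $\mathcal H$ and $\mathcal V$ be the events that the split graph contains $r$ edge-disjoint flat, respectively steep, closed trails. When all qubits are measured, $N\ge m$ implies one of them. Rotation by $\pi/2$ then gives $P_1(\mathcal H)=P_1(\mathcal V)\ge\frac14$. The complements of these events are increasing and translation invariant, so lemma~\ref{lem:sharp} gives $P_{p'}(\mathcal H\cap\mathcal V)\to1$. For large $L$, with probability at least $\frac13$, we thus have $N\le2r$ and both families of trails after the first round. Condition on such a configuration.

Two closed trails with non-parallel homology classes share a medial vertex, and they lie in one component if that vertex is unmeasured. Choose a shared vertex for each pair of a flat and a steep trail. Each winding loop is non-parallel to all $r$ trails of one family, and we choose a shared vertex for each of these pairs too. At most $3r^2$ vertices are chosen. Every vertex lies on at most two trails of each family.

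If the $2r$ trails are not all joined after the second round, then some $s\le r$ of them are separated from the rest. If $s_1$ of these are flat and $s_2$ are steep, there are $rs-2s_1s_2\ge rs/2$ flat--steep pairs across the separation. Their chosen vertices, at least $rs/8$ in number, must all remain measured. Similarly, a winding loop joined to none of the trails requires at least $r/2$ chosen vertices to remain measured. The probability that the winding loops are not all joined is therefore at most
\begin{align}
\sum_{s=1}^r(2r)^s(1-\epsilon)^{rs/8}+2r(1-\epsilon)^{r/2}.
\end{align}
This is at most $\frac12$ once $r\ge r_0(\epsilon)$. For $r<r_0$, all chosen vertices become unmeasured with probability at least $\epsilon^{3r_0^2}$, which also joins all winding loops.

We conclude that $\limsup_LP_p(\mathcal F)<1$ for every $p<1$. Since $\mathcal F$ is increasing and translation invariant, lemma~\ref{lem:sharp} gives $P_p(\mathcal F)\to0$ for every $p<1$. \qed

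\end{document}
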